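\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,lmodern}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\declaretheorem{theorem}
\declaretheorem{lemma}
\declaretheorem{definition}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\dreg}{\text{\rm D-Reg}}
\newcommand{\deltaIk}{\Delta_{\infty}^K}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{A short analysis of MNL-Bandit in non-stationary environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In this paper, we give a short proof of the theorem of \citet{fgg} that MNL-Bandit admits a dynamic regret of $\tilde O\big(\min\{\sqrt{NTL},\; N^{1/3}(\deltaIk)^{1/3}T^{2/3}+\sqrt{NT}\}\big)$ with $N$ items and $T$ rounds, when neither the number of switches $L$ nor the variation $\deltaIk$ is known. We analyse the same algorithm and recover the full statement, constants included. The algorithm's estimator is a ratio of two counts, and the ratio of their accumulated conditional means is exactly a weighted average of past parameters. As a result, one elementary martingale inequality replaces the auxiliary process, the couplings, the geometric tail bounds and the epoch-length estimates of the original proof.
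\end{abstract}

\section{Introduction}

In the MNL-Bandit problem, a seller repeatedly offers at most $K$ out of $N$ items. Each customer buys one offered item, or nothing, according to a multinomial logit (MNL) model whose attraction parameters the seller must learn while collecting revenue. For fixed parameters, \citet{mnlucb,mnlor} obtain a regret of $\tilde O(\sqrt{NT})$. Their algorithm works in \emph{epochs}: it repeats an assortment until a customer buys nothing, and estimates each parameter by the average number of purchases of that item per epoch.

\citet{fgg} let an adversary vary the parameters over time. They place a version of the epoch-based algorithm inside MASTER, the restarting scheme of \citet{master}, and obtain a dynamic regret that is optimal up to logarithmic factors. MASTER asks for two inequalities on the behaviour of its base algorithm under a small drift, and their main theorem establishes these two inequalities.

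The obstacle is that the parameters can move in the middle of an epoch. The purchase counts of successive epochs are then no longer geometric, unbiased or independent. The original proof extends these counts to an infinite process with imaginary rounds, and uses Gumbel couplings to place each count between two geometric laws. It then derives moment generating function bounds, tail bounds and confidence bounds, and separately controls the length of every epoch.

\subsection{Our contributions}

We prove the main theorem of \citet{fgg}, stated below as Theorem~\ref{thm:main}, without studying the distribution of any epoch. The proof has three short lemmas and uses no lemma of that paper. It quotes two results. One is the maximal inequality for nonnegative supermartingales. The other is the guarantee for MASTER, which the original theorem itself invokes to pass from the two inequalities to the regret bound, and which we use only for that step.

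\paragraph{Challenges and key technical contributions.}
The bias caused by drift has an exact description at the level of single rounds. Whenever item $j$ is on offer in round $\tau$, buying $j$ is $\omega_j(\tau)$ times as likely as buying nothing. The estimator therefore tracks a convex combination of past values of $\omega_j$, and the bias is controlled by the triangle inequality. We measure the remaining fluctuations on the square-root scale, where they have a fixed size and where the algorithm's confidence bound lies between two perfect squares.

\paragraph{Sharper guarantees.}
The argument gives somewhat more than the original statement (Theorem~\ref{thm:sharp}). The factor $26$ in front of the variation becomes $1$, the factors $\log^{3/2}NT$ and $\log^3 NT$ in the guarantee of the base algorithm become $\log NT$ and $\log^2 NT$, and the failure probability falls from $O(1/T)$ to $8/(NT)^3$.

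\subsection{Other related literature}

\citet{chenwang} prove the stationary lower bound $\Omega(\sqrt{NT})$. Its non-stationary extensions are separate theorems of \citet{fgg}, which we do not revisit. We know of no other proof of their upper bound.

The closest work in method is \citet{saha}. For stationary parameters, they give a different algorithm that updates, in every round, the counts of wins and losses of an item against the no-purchase option. Our last step, a Cauchy--Schwarz inequality followed by a harmonic sum, appears in expectation in their analysis. \citet{position} treat such pairwise counts by martingale arguments in a stationary model with position effects. What we add is that a round-by-round analysis applies to the unmodified epoch-based algorithm and absorbs the drift.

Two of our lemmas are versions of known facts, and we prove both. Lemma~\ref{lem:sqrt} is a form of the comparison between a sum and the sum of its conditional means due to \citet{freedman}; square-root bounds for binomial variables go back to \citet{okamoto}. Lemma~\ref{lem:payoff} merges the monotonicity and Lipschitz properties of the payoff from \citet{mnlts,mnlor}. It rests on the familiar fact that every item of an optimal assortment pays at least the optimal value; see, e.g., \citet[Lemma A.2]{han}.

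\section{Problem formulation}

There are $N$ items with known payoffs $r_1,\dots,r_N\in[0,1]$, a capacity $1\le K\le N$ and a horizon $T\ge2$. An \emph{assortment} is a subset of $[N]=\{1,\dots,N\}$ with at most $K$ elements. Nature fixes unknown vectors $\bm\omega(1),\dots,\bm\omega(T)\in[0,1]^N$. For an assortment $S$ and a nonnegative vector $\bm w$, let
\[
p^{\bm w}(0,S)=\frac{1}{1+\sum_{k\in S}w_k},\qquad
p^{\bm w}(j,S)=w_j\,p^{\bm w}(0,S)\quad(j\in S),\qquad
R(S,\bm w)=\sum_{j\in S}r_j\,p^{\bm w}(j,S).
\]
In round $t$ the decision maker offers an assortment $S(t)$. Given the past, the customer's choice $c(t)\in S(t)\cup\{0\}$ has law $p^{\bm\omega(t)}(\cdot,S(t))$, where $0$ stands for no purchase. The payoff is $r(t)=r_{c(t)}$, with $r_0=0$.

We call $S$ \emph{optimal for $\bm w$} if it maximizes $R(\cdot,\bm w)$ among assortments. With $S^*(t)$ optimal for $\bm\omega(t)$, the dynamic regret is
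\[
\dreg=\sum_{t=1}^T\big(R(S^*(t),\bm\omega(t))-r(t)\big).
\]
Throughout, $\|x\|=\max_{|S|\le 2K}\sum_{j\in S}|x_j|$ denotes the $L^{2K}_\infty$ norm of \citet{fgg}. The number of switches and the variation are
\[
L=1+\sum_{t=1}^{T-1}\bm 1\{\bm\omega(t)\ne\bm\omega(t+1)\},\qquad
\deltaIk=\sum_{t=1}^{T-1}\|\bm\omega(t)-\bm\omega(t+1)\|.
\]
Logarithms are natural, and $\tilde O$ hides powers of $\log NT$.

\section{Algorithm}

We first recall the requirement on the base algorithm and the algorithm itself, both from \citet{fgg}. We then state the results and outline the proof.

\begin{definition}\label{def:near}
A function $\Delta$ is a \emph{non-stationarity measure} if $\Delta(t)\ge|R(S,\bm\omega(t))-R(S,\bm\omega(t+1))|$ for all assortments $S$ and all $t<T$. Let $\rho$ be non-increasing, with $\rho(t)\ge1/\sqrt t$ and $t\rho(t)$ non-decreasing. Round $t$ is \emph{near-stationary} if $\sum_{\tau<t}\Delta(\tau)\le\rho(t)$.

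An algorithm \emph{performs well in $(\Delta,\rho)$-near-stationary environments} if, on every instance and without knowing $\Delta$, it announces a number $\hat R_t\in[0,1]$ at the start of each round so that, with probability $1-O(1/T)$, every near-stationary round $t$ satisfies
\begin{subequations}\label{eq:cond}
\begin{align}
\hat R_t&\ge\min_{\tau\le t}R(S^*(\tau),\bm\omega(\tau))-\sum_{\tau<t}\Delta(\tau),\\
\frac1t\sum_{\tau=1}^t\big(\hat R_\tau-r(\tau)\big)&\le\rho(t)+\sum_{\tau<t}\Delta(\tau).
\end{align}
\end{subequations}
\end{definition}

\paragraph{The algorithm EEMNSE.}
EEMNSE is MASTER run with Algorithm~\ref{alg:base} as its base algorithm. We write $n_j(t)$, $\bar\omega_j(t)$ and $\hat\omega_j(t)$ for the values of the variables of Algorithm~\ref{alg:base} at the start of round $t$, and set $\hat R_t=R(S(t),\hat{\bm\omega}(t))\in[0,1]$.

\begin{algorithm}[ht]
\caption{The base algorithm of \citet{fgg}}\label{alg:base}
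Set $n_j=\tilde\omega_j=\bar\omega_j=0$ and $\hat\omega_j=192\log NT$ for all $j\in[N]$\;
\For{$t=1,\dots,T$}{
 Offer $S(t)\in\argmax_{|S|\le K}R(S,\hat{\bm\omega})$ and observe $c(t)$\;
 \eIf{$c(t)=0$}{
  \For{$j\in S(t)$}{
   $n_j\gets n_j+1$;\quad $\bar\omega_j\gets\big((n_j-1)\bar\omega_j+\tilde\omega_j\big)/n_j$;\quad $\tilde\omega_j\gets0$\;
   $\hat\omega_j\gets\bar\omega_j+\sqrt{\frac{192\,\bar\omega_j\log NT}{n_j}}+\frac{192\log NT}{n_j}$\;
  }
 }{
  $\tilde\omega_{c(t)}\gets\tilde\omega_{c(t)}+1$\;
 }
}
\end{algorithm}

All we need about MASTER is Theorem 2 of \citet{master} with exponent $1/2$, which reads as follows. Fix a confidence parameter $\eta=1/\mathrm{poly}(T)$, and let $\Delta,\rho$ be as in Definition~\ref{def:near}, with $t\rho(t)=c_1\sqrt t+c_2$ for some $c_1,c_2>0$. Suppose that the base algorithm, run alone, satisfies \eqref{eq:cond} at each near-stationary round with probability at least $1-\eta/T$. Put $V=\sum_{t<T}\Delta(t)$ and $L'=1+\sum_{t<T}\bm1\{\Delta(t)\neq0\}$. Then MASTER, knowing neither $V$ nor $L'$, achieves with high probability
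\begin{equation}\label{eq:master}
\dreg=\tilde O\Big(\min\Big\{\big(c_1+\tfrac{c_2}{c_1}\big)\sqrt{L'T},\;
\big(c_1^{2/3}+c_2c_1^{-4/3}\big)V^{1/3}T^{2/3}+\big(c_1+\tfrac{c_2}{c_1}\big)\sqrt T\Big\}\Big).
\end{equation}

\paragraph{Regret bounds.}
The following is Theorem 1 of \citet{fgg}.

\begin{restatable}{theorem}{restatemain}\label{thm:main}
Let $\Delta(t)=26\,\|\bm\omega(t)-\bm\omega(t+1)\|$ and
\[
\rho(t)=(149\log NT)^{3/2}\sqrt{\frac Nt}+(55\log NT)^3\,\frac Nt+\sqrt{\frac{2\log T}{t}}.
\]
Then Algorithm~\ref{alg:base} performs well in $(\Delta,\rho)$-near-stationary environments. Consequently EEMNSE, which is given neither $L$ nor $\deltaIk$, satisfies with high probability
\[
\dreg=\tilde O\Big(\min\Big\{\sqrt{NTL},\;N^{1/3}(\deltaIk)^{1/3}T^{2/3}+\sqrt{NT}\Big\}\Big).
\]
\end{restatable}

We deduce it from a stronger statement. Let $\delta^{(t)}=\sum_{\tau<t}\|\bm\omega(\tau)-\bm\omega(\tau+1)\|$.

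\begin{restatable}{theorem}{restatesharp}\label{thm:sharp}
With probability at least $1-8/(NT)^3$, Algorithm~\ref{alg:base} satisfies, for all $t\in[T]$,
\begin{align*}
\hat R_t&\ge R(S^*(t),\bm\omega(t))-\delta^{(t)},\\
\frac1t\sum_{\tau=1}^t\big(\hat R_\tau-r(\tau)\big)&\le(300\log NT)\sqrt{\frac Nt}+(144\log NT)^2\,\frac Nt+\delta^{(t)}.
\end{align*}
\end{restatable}

\paragraph{Notation.}
Let $\tilde n_j(t)=\max\{n_j(t),1\}$, $\ell=\log NT$ and $\beta=\sqrt{12\ell}$. Since $\ell\ge\log2>2/3$,
\begin{equation}\label{eq:beta}
192\,\ell=16\beta^2,\qquad \beta\ge1+2\sqrt\ell\ge2,\qquad 2+\log T\le\beta^2 .
\end{equation}
Let $\F_t$ be generated by $c(1),\dots,c(t)$ and by any random seed used to break ties. Then $S(t)$ and $n_j(t)$ are $\F_{t-1}$-measurable. The indicator that item $j$ is updated in round $t$, and its conditional mean, are
\[
Z_j(t)=\bm1\{j\in S(t),\ c(t)=0\},\qquad q_j(t)=\bm1\{j\in S(t)\}\,p^{\bm\omega(t)}(0,S(t)).
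\]

\paragraph{Key ideas.}
Suppose that the last update of item $j$ before round $t$ occurred in round $s$. Unrolling the updates of Algorithm~\ref{alg:base} gives
\begin{equation}\label{eq:counts}
n_j(t)=\sum_{\tau\le s}Z_j(\tau),\qquad n_j(t)\,\bar\omega_j(t)=\sum_{\tau\le s}\bm1\{c(\tau)=j\}.
\end{equation}
The summands have conditional means $q_j(\tau)$ and $q_j(\tau)\omega_j(\tau)$. It is therefore natural to compare $\bar\omega_j(t)$ with
\begin{equation}\label{eq:u}
u_j(t)=\frac{\sum_{\tau\le s}q_j(\tau)\,\omega_j(\tau)}{\sum_{\tau\le s}q_j(\tau)},
\end{equation}
whose denominator is positive because $j\in S(s)$. If $j$ has not yet been updated, we put $u_j(t)=\omega_j(t)$. The weights in \eqref{eq:u} depend on the whole history, but to bound the bias it suffices that they are nonnegative. The randomness of $s$ is harmless, because our concentration bound holds at all times simultaneously.

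\section{Analysis}

This section states the three lemmas. All proofs are in Appendix~\ref{apx:proofs}.

\subsection{Concentration bounds}

The first lemma is the only probabilistic estimate in the analysis of Algorithm~\ref{alg:base}.

\begin{restatable}{lemma}{restatesqrt}\label{lem:sqrt}
Let $X_1,\dots,X_T\in[0,1]$ be adapted to $(\F_t)$, and put $A_t=\sum_{\tau\le t}X_\tau$ and $B_t=\sum_{\tau\le t}\E(X_\tau\mid\F_{\tau-1})$. With probability at least $1-2T/(NT)^4$,
\[
\big|\sqrt{A_t}-\sqrt{B_t}\big|\le\beta\qquad\text{for all }t\in[T].
\]
\end{restatable}

We apply it to the following $3N+1$ sequences, where $j$ ranges over $[N]$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cccc}
 & (a) & (b) & (c) & (d)\\ \hline
$X_\tau$ & $\bm1\{c(\tau)=j\}$ & $Z_j(\tau)$ & $Z_j(\tau)/\tilde n_j(\tau)$ & $r(\tau)$\\
$\E(X_\tau\mid\F_{\tau-1})$ & $q_j(\tau)\omega_j(\tau)$ & $q_j(\tau)$ & $q_j(\tau)/\tilde n_j(\tau)$ & $R(S(\tau),\bm\omega(\tau))$
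\end{tabular}
\end{center}
Let $\mathcal E$ be the event that the conclusion of Lemma~\ref{lem:sqrt} holds for all of them. By a union bound,
\begin{equation}\label{eq:event}
\mathbb P(\mathcal E)\ge1-\frac{2T(3N+1)}{(NT)^4}\ge1-\frac{8}{(NT)^3}.
\end{equation}
From here on the argument is deterministic. Sequences (a) and (b) show that $\hat{\bm\omega}(t)$ is a close upper bound for the vector $\bm u(t)$ defined by \eqref{eq:u}.

\begin{restatable}{lemma}{restateucb}\label{lem:ucb}
For all $t\in[T]$ we have $\|\bm u(t)-\bm\omega(t)\|\le\delta^{(t)}$. On $\mathcal E$, for all $t\in[T]$ and $j\in[N]$,
\[
\sqrt{u_j(t)}\;\le\;\sqrt{\hat\omega_j(t)}\;\le\;\sqrt{u_j(t)}+\frac{6\beta}{\sqrt{\tilde n_j(t)}}.
\]
\end{restatable}

\subsection{Bounding the change in the expected payoff}

The next lemma converts errors in the parameters into errors in the payoff. We write $x^+=\max\{x,0\}$.

\begin{restatable}{lemma}{restatepayoff}\label{lem:payoff}
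Let $\bm v,\bm w$ be nonnegative vectors and let $S$ be an assortment.
\begin{enumerate}
\item[(i)] $|R(S,\bm v)-R(S,\bm w)|\le\|\bm v-\bm w\|$.
\item[(ii)] If $S$ is optimal for $\bm v$ and $v_j>0$ for all $j\in S$, then
\[
R(S,\bm v)-R(S,\bm w)\le p^{\bm w}(0,S)\sum_{j\in S}(v_j-w_j)^+.
\]
\end{enumerate}
\end{restatable}

\subsection{Putting all together}

Both inequalities of Theorem~\ref{thm:sharp} come from Lemmas~\ref{lem:ucb} and~\ref{lem:payoff}(ii). The first takes $\bm v$ to be the true vector and $\bm w$ the vector of confidence bounds. The second exchanges their roles and sums over rounds. In that sum, the factor $p^{\bm w}(0,S)$ is exactly the probability that the counters of the offered items increase. Sequence (c) therefore reduces the total error to a harmonic sum, and no bound on epoch lengths is needed. Sequence (d) passes from expected to realized payoffs.

\section*{Conclusion and further directions}

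Read one round at a time, the epoch-based estimator for MNL-Bandit concentrates around a weighted average of past parameters, however large the drift. This observation yields the theorem of \citet{fgg} with little more work than the stationary case. It relies on the odds of an item against the no-purchase option being independent of the rest of the assortment. It would be interesting to find a substitute for this property in other choice models, such as the nested logit.

\begin{thebibliography}{99}
\bibitem[Freedman(1973)]{freedman}
D.~Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Annals of Probability}, 1(6):910--925, 1973.
\end{thebibliography}

\appendix

\section{Analysis: Omitted proofs}\label{apx:proofs}

\restatesqrt*
\begin{proof}
Fix $x,y>0$, put $\lambda=1-y/x$, and define
\[
M_t=\exp\Big((x-y)\Big(\frac{A_t}{x}-\frac{B_t}{y}\Big)\Big)=\exp\Big(\lambda A_t-\Big(\frac xy-1\Big)B_t\Big).
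\]
By convexity and the bound $e^\lambda\le1/(1-\lambda)=x/y$, we have $e^{\lambda X_t}\le1+(x/y-1)X_t$. Hence
\[
\E\big(e^{\lambda X_t}\mid\F_{t-1}\big)\le\exp\big((x/y-1)\,\E(X_t\mid\F_{t-1})\big),
\]
so $(M_t)$ is a nonnegative supermartingale with $M_0=1$. Such a process ever reaches a level $a>0$ with probability at most $1/a$ \citep{ville}. Apply this with $a=e^{4\ell}=(NT)^4$ to the $2T$ ordered pairs $(x,y)$ with $\{x,y\}=\{k,k+2\sqrt\ell\}$ and $k\in[T]$. With probability at least $1-2T/(NT)^4$, none of these processes reaches $e^{4\ell}$.

Now suppose that $|\sqrt{A_t}-\sqrt{B_t}|>\beta$ for some $t$. Both roots lie in $[0,\sqrt T]$ and $\beta\ge1+2\sqrt\ell$, so one of our pairs fits between them:
\[
\sqrt{B_t}\le y<x\le\sqrt{A_t}\qquad\text{or}\qquad\sqrt{A_t}\le x<y\le\sqrt{B_t}.
\]
In the first case $A_t/x-B_t/y\ge x-y>0$, and in the second $A_t/x-B_t/y\le x-y<0$. Either way, the process of this pair has $M_t\ge e^{(x-y)^2}=e^{4\ell}$.
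\end{proof}

\restateucb*
\begin{proof}
Since $u_j(t)$ is a convex combination of $\omega_j(1),\dots,\omega_j(t)$, it lies in $[0,1]$ and
\[
|u_j(t)-\omega_j(t)|\le\sum_{\tau<t}|\omega_j(\tau)-\omega_j(\tau+1)|.
\]
Summing over any set of at most $2K$ items gives the first claim.

For the second, fix $j$ and $t$ and drop them from the notation. If $n=0$, then $\sqrt{\hat\omega}=4\beta\in[1,6\beta]$ by \eqref{eq:beta}, and the claim holds. Otherwise, let $s$ be the round of the last update and let $m=\sum_{\tau\le s}q_j(\tau)$. By \eqref{eq:counts} and \eqref{eq:u}, the pair $(A_s,B_s)$ equals $(n\bar\omega,um)$ for sequence (a) and $(n,m)$ for sequence (b). Thus, on $\mathcal E$,
\[
\big|\sqrt{n\bar\omega}-\sqrt{nu}\big|\le\big|\sqrt{n\bar\omega}-\sqrt{um}\big|+\sqrt u\,\big|\sqrt m-\sqrt n\big|\le2\beta .
\]
With $\epsilon=\beta/\sqrt n$, this says that $|\sqrt{\bar\omega}-\sqrt u|\le2\epsilon$. By \eqref{eq:beta}, $\hat\omega=\bar\omega+4\epsilon\sqrt{\bar\omega}+16\epsilon^2$, which lies between $(\sqrt{\bar\omega}+2\epsilon)^2$ and $(\sqrt{\bar\omega}+4\epsilon)^2$. Therefore
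\[
\sqrt u\le\sqrt{\bar\omega}+2\epsilon\le\sqrt{\hat\omega}\le\sqrt{\bar\omega}+4\epsilon\le\sqrt u+6\epsilon.\qedhere
\]
\end{proof}

\restatepayoff*
\begin{proof}
Let $\theta=R(S,\bm v)\in[0,1]$. Clearing the denominator gives $\theta=\sum_{j\in S}(r_j-\theta)v_j$, so
\begin{equation}\label{eq:identity}
\theta-R(S,\bm w)=p^{\bm w}(0,S)\Big(\theta-\sum_{j\in S}(r_j-\theta)w_j\Big)
=p^{\bm w}(0,S)\sum_{j\in S}(r_j-\theta)(v_j-w_j).
\end{equation}
As $|r_j-\theta|\le1$, this proves (i). For (ii) it suffices to show that $r_j\ge\theta$ for each $j\in S$. Apply \eqref{eq:identity} with $\bm w$ replaced by the vector obtained from $\bm v$ by setting coordinate $j$ to zero. The left side becomes $\theta-R(S\setminus\{j\},\bm v)$, which is nonnegative by optimality. The right side is a positive multiple of $r_j-\theta$.
\end{proof}

\restatesharp*
\begin{proof}
By \eqref{eq:event} we may work on $\mathcal E$. Fix $t$. All payoffs lie in $[0,1]$, so both inequalities are trivial if $\delta^{(t)}>1$. Assume that $\delta^{(t)}\le1$.

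\medskip\noindent\textbf{First inequality.}
Let $S$ be $S^*(t)$ with the items having $\omega_j(t)=0$ removed; it is still optimal for $\bm\omega(t)$. The choice of $S(t)$ gives $\hat R_t\ge R(S,\hat{\bm\omega}(t))$. By Lemma~\ref{lem:payoff}(ii) and then Lemma~\ref{lem:ucb},
\[
R(S^*(t),\bm\omega(t))-\hat R_t\le\sum_{j\in S}\big(\omega_j(t)-\hat\omega_j(t)\big)^+\le\sum_{j\in S}|\omega_j(t)-u_j(t)|\le\delta^{(t)}.
\]

\medskip\noindent\textbf{Second inequality.}
Let $\tau\le t$. The assortment $S(\tau)$ is optimal for the positive vector $\hat{\bm\omega}(\tau)$, so Lemma~\ref{lem:payoff}(ii) gives
\begin{align}
\hat R_\tau-R(S(\tau),\bm\omega(\tau))
&\le\sum_{j=1}^Nq_j(\tau)\big(\hat\omega_j(\tau)-\omega_j(\tau)\big)^+\notag\\
&\le\delta^{(t)}+\sum_{j=1}^Nq_j(\tau)\bigg(12\beta\sqrt{\frac{u_j(\tau)}{\tilde n_j(\tau)}}+\frac{36\beta^2}{\tilde n_j(\tau)}\bigg).\label{eq:round}
\end{align}
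For the second line, we squared the upper bound in Lemma~\ref{lem:ucb} and used $\sum_{j\in S(\tau)}|u_j(\tau)-\omega_j(\tau)|\le\delta^{(\tau)}\le\delta^{(t)}$. The latter bound also gives
\begin{equation}\label{eq:mass}
\sum_{j=1}^Nq_j(\tau)u_j(\tau)\le\frac{\delta^{(t)}+\sum_{j\in S(\tau)}\omega_j(\tau)}{1+\sum_{j\in S(\tau)}\omega_j(\tau)}\le1 .
\end{equation}
For each $j$, the successive nonzero terms of sequence (c) are $1,1,\frac12,\frac13,\dots$. This sequence therefore has $A_t\le2+\log T\le\beta^2$, and so $B_t\le(2\beta)^2$ on $\mathcal E$. Summing over $j$,
\[
W:=\sum_{\tau=1}^t\sum_{j=1}^N\frac{q_j(\tau)}{\tilde n_j(\tau)}\le4\beta^2N.
\]
Now sum \eqref{eq:round} over $\tau\le t$. By the Cauchy--Schwarz inequality over the pairs $(\tau,j)$ and by \eqref{eq:mass},
\[
\sum_{\tau=1}^t\big(\hat R_\tau-R(S(\tau),\bm\omega(\tau))\big)\le t\delta^{(t)}+12\beta\sqrt{tW}+36\beta^2W\le t\delta^{(t)}+24\beta^2\sqrt{Nt}+144\beta^4N .
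\]
Finally, sequence (d) has $A_t,B_t\le t$, so
\[
\sum_{\tau=1}^t\big(R(S(\tau),\bm\omega(\tau))-r(\tau)\big)=\big(\sqrt{B_t}-\sqrt{A_t}\big)\big(\sqrt{B_t}+\sqrt{A_t}\big)\le2\beta\sqrt t\le\beta^2\sqrt{Nt}.
\]
Add the last two displays, divide by $t$, and note that $25\beta^2=300\ell$ and $144\beta^4=(144\ell)^2$.
\end{proof}

\restatemain*
\begin{proof}
By Lemma~\ref{lem:payoff}(i), $\Delta$ is a non-stationarity measure. We have $t\rho(t)=c_1\sqrt t+c_2$ with
\[
c_1=(149\ell)^{3/2}\sqrt N+\sqrt{2\log T}\ge1,\qquad c_2=(55\ell)^3N,
\]
so $\rho$ meets the requirements of Definition~\ref{def:near}. Since $\ell>2/3$, we have $300\ell\le(149\ell)^{3/2}$ and $(144\ell)^2\le(55\ell)^3$. Also $\delta^{(t)}\le\sum_{\tau<t}\Delta(\tau)$. Theorem~\ref{thm:sharp} therefore gives \eqref{eq:cond} for all $t\in[T]$ with probability at least $1-8/T^3$. This proves the first assertion, and it verifies the hypothesis of \eqref{eq:master} for any $\eta\ge8/T^2$.

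In \eqref{eq:master} we have $L'=L$, $V=26\deltaIk$ and $c_1=\tilde O(\sqrt N)$. Moreover $c_2\le c_1^2$, so $c_2/c_1\le c_1$ and $c_2c_1^{-4/3}\le c_1^{2/3}$. Substituting gives the regret bound.
\end{proof}

\end{document}
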